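# THE APPROXIMATION THRESHOLD OF FIXED-DICTIONARY NMF WITH β-DIVERGENCE AND A MULTIPLICATIVE ALGORITHM THAT ATTAINS IT

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

This paper determines how closely the β-divergence can be minimized in polynomial time when the data are positive and one factor of a nonnegative matrix factorization is fixed. We clip the model inside the multiplicative update of Nakano et al. and keep the variables above a small floor. The resulting algorithm comes within a factor $C$ of the global minimum, up to an arbitrarily small additive error, and we prove that every smaller factor is NP-hard to achieve. The factor $C$ is the largest ratio between the scalar divergence and its convex envelope. It equals 1 for $1\le\beta\le2$, and it is finite and greater than 1 for $\beta>2$. For $\beta<1$, which includes the Itakura-Saito divergence, no constant factor is achievable unless P = NP. In that range we obtain the exact threshold, with the same algorithm, relative to fits that exceed the data by at most a prescribed factor.

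## 1. INTRODUCTION

Nonnegative matrix factorization (NMF) represents a data matrix $\mathbf Y$ by a product $\mathbf{HU}$ of nonnegative matrices [1]. In audio processing, the fit is commonly measured by a β-divergence, with β chosen to suit the task [2]. Most algorithms update one factor while the other is fixed. This fixed-dictionary problem is also the whole task in supervised NMF, where $\mathbf H$ is learned beforehand.

Nakano et al. [3], and independently Févotte and Idier [4], found a multiplicative update that decreases the divergence for every real β. For $1\le\beta\le2$ the fixed-dictionary problem is convex, so a stationary point is a global minimum. For the remaining β, which motivated [3], a decreasing objective does not tell us how good the final fit is. Later convergence results for these β concern stationary points and leave the same question open.

One may therefore ask what can be guaranteed about the value of the divergence. When both factors are free and the rank is part of the input, even deciding whether the minimum is zero is NP-hard [5]. This obstacle disappears when the dictionary is fixed, because exact fitting is then a linear program. To our knowledge, the best achievable guarantee in this setting was not known for any β outside $[1,2]$.

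This paper finds that guarantee for every real β, assuming P ≠ NP and allowing an arbitrarily small additive error. The three cases in the exponent $\varphi(\beta)$ of [3] have three different answers.

- For $1\le\beta\le2$, the factor is 1, as expected from convexity.
- For $\beta>2$, the best factor is an explicit constant $C>1$, equal to $32/27$ for $\beta=3$. It is attained by replacing $\mathbf{HU}$ with $\max\{\mathbf{HU},(1-\varphi(\beta)^2)\mathbf Y\}$ in the update of [3], with a small floor on $\mathbf U$. The number of iterations is polylogarithmic in the number of components and does not depend on the data.
- For $\beta<1$, no constant factor is achievable. Relative to the best fit with $\mathbf{HU}\le\tau\mathbf Y$, the best factor is again explicit, and it is attained by clipping $\mathbf{HU}$ from above. For the Itakura-Saito divergence it equals 1 up to $\tau=2$, exceeds 1 beyond that point, and grows like $\tau/\log\tau$.

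Section 2 formulates the problem, and Section 3 reviews earlier work. We derive the algorithm in Section 4 and prove in Section 5 that its factor cannot be improved. Section 6 works out some examples.

## 2. FIXED-DICTIONARY NMF WITH β-DIVERGENCE

When $\mathbf H\in\mathbb R_{\ge0}^{\Omega\times K}$ is fixed, the columns of $\mathbf U$ can be treated separately. We thus consider a data vector $\mathbf y\in\mathbb R_{>0}^\Omega$ and the objective function

$$\mathcal J(\mathbf u)=\sum_\omega d_\beta\big(y_\omega\,|\,(\mathbf{Hu})_\omega\big),\qquad \mathbf u\in\mathbb R^K_{\ge0}. \tag{1}$$

We assume that $\mathbf H$ has no zero row or column. The divergence can be written as

$$d_\beta(y|x)=y^\beta g(x/y),\qquad g(x)=\int_1^x\sigma^{\beta-2}(\sigma-1)\,d\sigma, \tag{2}$$

with $g(0)=+\infty$ if $\beta\le1$. The values $\beta=2,1,0$ give the Euclidean, Kullback-Leibler (KL) and Itakura-Saito (IS) cases. Additive errors will be measured in units of

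$$S=\sum_\omega y_\omega^\beta ,$$

which scales with the data in the same way as $\mathcal J$.

The function $g$ decreases on $(0,1]$ and increases on $[1,\infty)$, and

$$g''(x)=x^{\beta-3}\big((\beta-1)x-(\beta-2)\big).$$

Hence $g$ is convex for $1\le\beta\le2$. Otherwise it has a single inflection point

$$\iota=\frac{\beta-2}{\beta-1}.$$

It is strictly convex on the side of $\iota$ that contains 1 and strictly concave on the other side.

To cover all β in one statement, we choose a point $\tau$ on the concave side and set

$$I=\begin{cases}(0,\tau],\ \text{ with }\iota\le\tau<\infty & (\beta<1)\\ [0,\infty) & (1\le\beta\le2)\\ [\tau,\infty),\ \text{ with }0\le\tau\le\iota & (\beta>2).\end{cases} \tag{3}$$

We call $\mathbf u\ge0$ *admissible* if $(\mathbf{Hu})_\omega/y_\omega\in I$ for all ω. Let $\mathcal J^*$ be the minimum of $\mathcal J$ over admissible vectors. It is finite, and it is attained by lower semicontinuity and compactness of the sublevel sets.

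For $1\le\beta\le2$, and for $\beta>2$ with $\tau=0$, the value $\mathcal J^*$ is the unrestricted global minimum. Admissibility only defines this benchmark. Algorithms may return any $\mathbf u\ge0$.

Products, quotients, powers and inequalities between vectors are entrywise. The letter $A\ge1$ denotes a constant that depends only on β and τ and may change from line to line.

## 3. CONVENTIONAL ALGORITHMS AND RESULTS

### 3.1. Multiplicative algorithms

With $\mathbf x=\mathbf{Hu}$, the update of [3, 4] is

$$\mathbf u\leftarrow\mathbf u\cdot\left(\frac{\mathbf H^T(\mathbf y\cdot\mathbf x^{\beta-2})}{\mathbf H^T\mathbf x^{\beta-1}}\right)^{\varphi(\beta)},\qquad 
\varphi(\beta)=\begin{cases}1/(2-\beta)&(\beta<1)\\1&(1\le\beta\le2)\\1/(\beta-1)&(\beta>2).\end{cases} \tag{4}$$

It never increases $\mathcal J$. The proof bounds convex terms by Jensen's inequality and concave terms by their tangents, extending [1, 6, 7].

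Keeping the variables above a positive floor was proposed in [8]. Convergence to stationary points has been studied for updates with a floor [9], with regularization [10], and, for $1\le\beta\le2$, with extrapolation [11]. For $\beta=1$ and a fixed dictionary, the objective gap is $O(\log K/i)$ after $i$ iterations, in normalized units [12]. These results give no comparison with the global minimum when $\beta\notin[1,2]$.

### 3.2. Convex envelopes and hardness

Replacing each term of a separable objective by its convex envelope is a classical relaxation [13, 14], and it is the one we use. Our task is to minimize it by an update of the form (4) and to show that no other efficient method has a better worst-case factor.

The hardness results for NMF in [5, 15] leave both factors free. Other nonconvex regression problems are known to be hard, including minimizing the number of violated linear equations [16] and regression with concave penalties [17]. Our reduction combines Label Cover with random subsets of labels, following the idea used for set cover in [18]. Exact thresholds determined by a scalar function were obtained from such reductions for concave coverage problems in [19].

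## 4. NEW MULTIPLICATIVE ALGORITHM

For $\beta\notin[1,2]$, let θ be the point between $\iota$ and 1 at which the tangent to $g$ passes through $(\tau,g(\tau))$. Define

$$c(x)=\begin{cases}\min\{x,\theta\}&(\beta<1)\\x&(1\le\beta\le2)\\\max\{x,\theta\}&(\beta>2),\end{cases}\qquad \ell(x)=\int_1^xg'(c(\sigma))\,d\sigma. \tag{5}$$

Thus $\ell$ agrees with $g$ where $c(x)=x$ and follows the tangent at θ elsewhere. On $I$, it is the convex envelope of $g$. The approximation factor is

$$C(\beta,\tau)=\sup_{x>0,\ x\neq1}\frac{g(x)}{\ell(x)}. \tag{6}$$

Given $\mathbf u>0$, put

$$\mathbf x=\mathbf{Hu},\qquad\tilde{\mathbf x}=\mathbf y\cdot c(\mathbf x/\mathbf y),\qquad \mathbf p=\mathbf H^T\tilde{\mathbf x}^{\beta-1},\qquad\mathbf q=\mathbf H^T(\mathbf y\cdot\tilde{\mathbf x}^{\beta-2}).$$

The proposed update is

$$\mathbf u\leftarrow\max\Big\{\mathbf f,\ \mathbf u\cdot(\mathbf q/\mathbf p)^{\varphi(\beta)}\Big\}. \tag{7}$$

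It differs from (4) only through the clipping and the floor. For an accuracy $0<\varepsilon<1$, the floor is $\mathbf f=\varepsilon\mathbf m/K$, where

$$m_k=\begin{cases}\min_{\omega:\,H_{\omega,k}>0}\ y_\omega/H_{\omega,k}&(\beta<1)\\ \|\mathbf y\|_\beta/\|\mathbf H_{\cdot,k}\|_\beta&(\beta\ge1).\end{cases} \tag{8}$$

We count iterations in exact arithmetic. Each one costs $O(\Omega K)$ operations.

**Theorem 1.** *Fix β and τ as in (3), and write $C=C(\beta,\tau)$. There is a constant $A$ such that, for all $\mathbf y$, $\mathbf H$ and $\varepsilon$ as above, the iterates of (7) from $\mathbf u^{(0)}=\mathbf m/K$ satisfy the following bounds.*

*(a) For every real β,*

$$\mathcal J(\mathbf u^{(i)})\le C\mathcal J^*+A\varepsilon(\mathcal J^*+S)\qquad\text{if }\ i\ge AK^2\varepsilon^{-3}\log(2K). \tag{9}$$

*From any other initial point $\mathbf u^{(0)}\ge\mathbf f$, the same inequality holds for all sufficiently large $i$.*

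*(b) For $\beta>2$,*

$$\mathcal J(\mathbf u^{(i)})\le C\mathcal J^*+A\varepsilon S\qquad\text{if }\ i\ge A\varepsilon^{-1}\log^2(2K/\varepsilon). \tag{10}$$

The proof works with the relaxed objective function

$$\mathcal L(\mathbf u)=\sum_\omega y_\omega^\beta\,\ell(x_\omega/y_\omega),\qquad\nabla\mathcal L(\mathbf u)=\mathbf p-\mathbf q.$$

Lemma 1 compares $\mathcal L$ with $\mathcal J$. Lemma 2 constructs an auxiliary function for $\mathcal L$, and Lemma 3 extracts the progress made in one iteration. Lemma 4 controls the effect of the floor.

**Lemma 1.** *For $\beta\notin[1,2]$, the point θ exists and is unique. For every β, the function $\ell$ is convex and nonnegative, $\ell\le g$ on $I$, and $C<\infty$. We have $C>1$ exactly when $\beta\notin[1,2]$ and $\tau\ne\iota$. In that case the supremum (6) is attained strictly between θ and τ. Moreover, for all $x>0$,*

$$x\big(c(x)^{\beta-1}+c(x)^{\beta-2}\big)\le A\,(\ell(x)+1). \tag{11}$$

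**Proof of Lemma 1.** For $1\le\beta\le2$ we have $\ell=g$, and only (11) needs proof.

Otherwise, let $t_z$ be the tangent to $g$ at $z$. The derivative of $t_z(\tau)$ with respect to $z$ is $g''(z)(\tau-z)$, which has a constant nonzero sign strictly between $\iota$ and 1. We have $t_1(\tau)=0<g(\tau)$. Concavity gives $t_\iota(\tau)\ge g(\tau)$, with equality only if $\tau=\iota$. Hence θ exists and is unique, $\theta\neq1$, and $\theta=\iota$ exactly when $\tau=\iota$.

The map $c$ takes values where $g$ is convex, so $g'\circ c$ is nondecreasing. Thus $\ell$ is convex, with minimum $\ell(1)=0$.

On the clipped side of θ, the difference $g-\ell$ starts with value and derivative zero. It is strictly convex up to $\iota$, strictly concave afterwards, and zero at τ. It is therefore positive strictly between θ and τ, and nonpositive beyond τ. Between θ and τ we also have $\ell\ge g(\theta)>0$. This proves the claims about $I$ and $C$.

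For (11), the quotient of the left-hand side by $\ell+1$ is continuous, so it suffices to examine both ends of $(0,\infty)$. As $x\to\infty$, the numerator and denominator both have order $x^{\max\{\beta,1\}}$. As $x\to0$, the numerator is bounded if $\beta\ge1$, and both have order $x^{\beta-1}$ if $\beta<1$. □

In particular, $\mathcal L$ is convex and

$$\mathcal J\le C\mathcal L\ \text{ everywhere},\qquad\mathcal L\le\mathcal J\ \text{ at admissible vectors}. \tag{12}$$

**Lemma 2.** *Let $a=\max\{\beta-1,0\}$ and $b=\max\{2-\beta,0\}$. For all positive vectors $\mathbf u$ and $\mathbf s$,*

$$\mathcal L(\mathbf u\cdot\mathbf s)\le\mathcal L(\mathbf u)+\sum_ku_k\int_1^{s_k}\big(p_k\sigma^a-q_k\sigma^{-b}\big)\,d\sigma. \tag{13}$$

*The update (7) minimizes the right-hand side subject to $\mathbf u\cdot\mathbf s\ge\mathbf f$.*

**Proof of Lemma 2.** Fix a row, and write $P=\tilde x_\omega^{\beta-1}$ and $Q=y_\omega\tilde x_\omega^{\beta-2}$. If $x_\omega$ is multiplied by σ, then $\tilde x_\omega$ is multiplied by a number between 1 and σ. The derivative of the row's cost at $\sigma x_\omega$ is therefore at most $P\sigma^a-Q\sigma^{-b}$ for $\sigma\ge1$, and at least this quantity for $\sigma\le1$.

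Consequently, multiplying $x_\omega$ by $s$ changes the cost by at most $x_\omega\psi(s)$, where

$$\psi(s)=\int_1^s(P\sigma^a-Q\sigma^{-b})\,d\sigma .$$

Under $\mathbf u\mapsto\mathbf u\cdot\mathbf s$, the multiplier of $x_\omega$ is $\sum_k(H_{\omega,k}u_k/x_\omega)s_k$. Since ψ is convex, Jensen's inequality bounds the change by $\sum_kH_{\omega,k}u_k\psi(s_k)$. Summing over ω gives (13).

The $k$-th term of (13) is convex in $s_k$, with minimum at $(q_k/p_k)^{1/(a+b)}$. Since $a+b=1/\varphi(\beta)$, the constrained minimizer is (7). □

**Lemma 3.** *Let $\mathbf u\ge\mathbf f$, let $\mathbf u^+$ be its update, and put $\Delta=\mathcal L(\mathbf u)-\mathcal L(\mathbf u^+)$. Then $\Delta\ge0$. If $\mathbf z\ge\mathbf f$ and $\max_k|z_k/u_k-1|\le r\le1/2$, then*

$$\Delta\ge\langle\mathbf p-\mathbf q,\mathbf u-\mathbf z\rangle-Ar^2(\mathcal L(\mathbf u)+S). \tag{14}$$

*If $\beta>2$, then also, with $\mathbf x^+=\mathbf{Hu}^+$,*

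$$\Delta\ge\frac1\beta\sum_\omega\tilde x_\omega^{\beta-2}(x_\omega^+-x_\omega)^2. \tag{15}$$

**Proof of Lemma 3.** By Lemma 2, $\mathcal L(\mathbf u^+)$ is at most the right-hand side of (13) at any feasible $\mathbf s$. The choice $\mathbf s=\mathbf 1$ gives $\Delta\ge0$.

For $\mathbf s=\mathbf z/\mathbf u$, Taylor's formula bounds the $k$-th integral by

$$(p_k-q_k)(s_k-1)+A(p_k+q_k)r^2.$$

By (11), $\sum_ku_k(p_k+q_k)\le A(\mathcal L(\mathbf u)+S)$. This proves (14).

Now let $\beta>2$, so that $a=\beta-1>1$ and $b=0$, and take $\mathbf s=\mathbf u^+/\mathbf u$. Each $s_k$ lies between 1 and $(q_k/p_k)^{1/a}$, so $(q_k-p_ks_k^a)(s_k-1)\ge0$. Hence

$$\Delta\ge\sum_ku_kp_k\int_1^{s_k}(s_k^a-\sigma^a)\,d\sigma\ge\frac1\beta\sum_ku_kp_k(s_k-1)^2 .$$

For $s\ge1$, the last step uses $s^a-\sigma^a\ge s-\sigma$. For $s<1$, write $\sigma=s+(1-s)\vartheta$ with $0\le\vartheta\le1$, and use

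$$\sigma^a-s^a\ge\sigma^{a-1}(\sigma-s)\ge(1-s)\vartheta^a.$$

Finally, the Cauchy-Schwarz inequality gives

$$\sum_kH_{\omega,k}u_k(s_k-1)^2\ge(x_\omega^+-x_\omega)^2/x_\omega.$$

Since $\tilde x_\omega\ge x_\omega$, we obtain (15). □

**Lemma 4.** *There is a vector $\mathbf u^*\ge0$ such that $\mathbf v=\mathbf u^*+\mathbf f$ satisfies*

$$\mathbf v\le B\mathbf m,\qquad\mathcal L(\mathbf v)\le\mathcal J^*+A\varepsilon S, \tag{16}$$

*where $B=\tau+1$ for $\beta<1$ and $B=5$ for $\beta\ge1$. If $\beta\ge1$, we can also require $\|\mathbf{Hu}^*\|_\beta\le4\|\mathbf y\|_\beta$.*

**Proof of Lemma 4.** For $\beta<1$, take an admissible minimizer $\mathbf u^*$ of $\mathcal J$. Then $\mathbf u^*\le\tau\mathbf m$ and $\mathcal L(\mathbf u^*)\le\mathcal J^*$. We have $\mathbf{Hf}\le\varepsilon\mathbf y$ and $\ell'\le g'(\theta)\le1$. Adding $\mathbf f$ thus increases $\mathcal L$ by at most $\varepsilon S$.

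For $\beta\ge1$, the function $\mathcal L$ is coercive and lower semicontinuous. Let $\mathbf u^*$ be a minimizer, so that $\mathcal L(\mathbf u^*)\le\mathcal J^*$ by (12). Put $\mathbf x=\mathbf{Hu}^*$. Differentiating along the ray through $\mathbf u^*$ gives

$$\sum_{\omega:\,x_\omega>0}x_\omega\tilde x_\omega^{\beta-2}(\tilde x_\omega-y_\omega)=0 .$$

A term with $x_\omega\ge2y_\omega$ is at least $x_\omega^\beta/2$. Any other term is at least $-2^{\beta-1}y_\omega^\beta$, because $x_\omega\le\tilde x_\omega\le2y_\omega$. Hence

$$\sum_\omega x_\omega^\beta\le2^{\beta+1}S\le4^\beta S,$$

and (8) gives $\mathbf u^*\le4\mathbf m$.

We also have $\|\mathbf{Hf}\|_\beta\le\varepsilon\|\mathbf y\|_\beta$ and $\ell'(x)\le x^{\beta-1}$. Convexity and Hölder's inequality now yield

$$\mathcal L(\mathbf v)-\mathcal L(\mathbf u^*)\le\sum_\omega(\mathbf{Hv})_\omega^{\beta-1}(\mathbf{Hf})_\omega\le5^{\beta-1}\varepsilon S.$$

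This proves (16). □

**Proof of Theorem 1.** Let $\mathbf v$ be given by Lemma 4, and put

$$\delta_i=\mathcal L(\mathbf u^{(i)})-\mathcal L(\mathbf v),\qquad\Delta_i=\delta_i-\delta_{i+1}\ge0,\qquad Z=\mathcal L(\mathbf v)+S.$$

By (12) and (16), it suffices to reach $\delta_i\le\varepsilon Z$ in part (a) and $\delta_i\le\varepsilon S$ in part (b).

*Part (a).* Let $\kappa=\varepsilon/(BK)$. Every iterate satisfies $\kappa\mathbf v\le\mathbf f\le\mathbf u^{(i)}$. For $0<r\le1/2$, we may therefore apply (14) to

$$\mathbf z=\mathbf u^{(i)}+r\kappa(\mathbf v-\mathbf u^{(i)}).$$

By convexity of $\mathcal L$,

$$\Delta_i\ge r\kappa\delta_i-Ar^2(\delta_i+Z).$$

If $\delta_i>0$, the choice $r=\kappa\delta_i/(2A(\delta_i+Z))$ is allowed and gives

$$\Delta_i\ge\frac{\kappa^2\delta_i^2}{4A(\delta_i+Z)}. \tag{17}$$

While $\delta_i\ge Z$, each step multiplies $\delta_i$ by at most $1-\kappa^2/(8A)$. Afterwards, as long as the gap stays positive, each step increases $Z/\delta_i$ by at least $\kappa^2/(8A)$. Thus $\delta_i\le\varepsilon Z$ after

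$$A\kappa^{-2}\Big(\varepsilon^{-1}+\log\frac{\mathcal L(\mathbf u^{(0)})+S}{S+\min\{\mathcal L(\mathbf v),\mathcal L(\mathbf u^{(0)})\}}\Big)$$

iterations. This holds for any initial point above the floor.

For $\mathbf u^{(0)}=\mathbf m/K$, the entries of $\mathbf{Hu}^{(0)}/\mathbf{Hv}$ lie in $[\kappa,1/\kappa]$. Inequality (11) implies $|x\ell'(x)|\le A(\ell(x)+1)$, so $\log(\ell+1)$ is $A$-Lipschitz as a function of $\log x$. Hence $\mathcal L(\mathbf u^{(0)})+S\le\kappa^{-A}Z$, and (9) follows.

*Part (b).* We follow the logarithms of the variables, as in entropy arguments for multiplicative iterations [20]. Here their weights vary with $i$, and we control this variation by (15).

Since $\|\mathbf{Hu}^{(0)}\|_\beta\le\|\mathbf y\|_\beta$ and $\ell(x)\le\ell(0)+x^\beta/\beta$, we have $\mathcal L(\mathbf u^{(i)})\le\mathcal L(\mathbf u^{(0)})\le AS$. By (11),

$$\|\mathbf x^{(i)}\|_\beta\le\|\tilde{\mathbf x}^{(i)}\|_\beta\le A\|\mathbf y\|_\beta,\qquad\mathbf u^{(i)}\le A\mathbf m. \tag{18}$$

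The entries of $\boldsymbol\eta^{(i)}=\log(\mathbf u^{(i)}/\mathbf f)$ thus lie in $[0,\Lambda]$, for some $\Lambda\ge1$ with $\Lambda\le A\log(2K/\varepsilon)$.

Convexity gives

$$\delta_i\le\langle\mathbf p^{(i)}-\mathbf q^{(i)},\mathbf u^{(i)}-\mathbf f\rangle+\langle\mathbf u^*,\mathbf q^{(i)}-\mathbf p^{(i)}\rangle. \tag{19}$$

Fix $0<r\le1/2$. Applying (14) to $\mathbf z=\mathbf u^{(i)}-r(\mathbf u^{(i)}-\mathbf f)$ bounds the first term by $\Delta_i/r+ArS$.

For the second term, (7) and the inequality $\log\sigma\ge1-1/\sigma$ give

$$\mathbf q^{(i)}-\mathbf p^{(i)}\le(\beta-1)\,\mathbf q^{(i)}\cdot(\boldsymbol\eta^{(i+1)}-\boldsymbol\eta^{(i)}).$$

Summation by parts over $j\le i<j+n$ then yields

$$\sum_{i=j}^{j+n-1}\langle\mathbf u^*,\mathbf q^{(i)}-\mathbf p^{(i)}\rangle\le A\Lambda\Big(\langle\mathbf u^*,\mathbf q^{(j+n-1)}\rangle+\sum_{i=j}^{j+n-2}\big\langle\mathbf u^*,[\mathbf q^{(i)}-\mathbf q^{(i+1)}]_+\big\rangle\Big), \tag{20}$$

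where $[\cdot]_+$ is the positive part. By Hölder's inequality, (18) and Lemma 4, the first inner product on the right is at most $AS$.

Consider two consecutive values $x,x^+$ in one row. We have $y\le\tilde x/\theta$ and $|\tilde x^+-\tilde x|\le|x^+-x|$. Also, $1-\sigma^{\beta-2}\le\max\{1,\beta-2\}(1-\sigma)$ for $0\le\sigma\le1$. Therefore

$$y\,\big[\tilde x^{\beta-2}-(\tilde x^+)^{\beta-2}\big]_+\le A\tilde x^{\beta-2}|x^+-x| .$$

With $\mathbf x^*=\mathbf{Hu}^*$, it follows that

$$\big\langle\mathbf u^*,[\mathbf q^{(i)}-\mathbf q^{(i+1)}]_+\big\rangle\le A\sum_\omega\tilde x_\omega^{\beta-2}\Big(r(x_\omega^*)^2+\frac{(x_\omega^+-x_\omega)^2}{r}\Big)\le A\Big(rS+\frac{\Delta_i}{r}\Big).$$

The last step uses Hölder's inequality and (15). Summing (19), and recalling that $\delta_i$ is non-increasing, we obtain

$$n\,\delta_{j+n}\le A\Lambda\Big(S+\frac{\delta_j-\delta_{j+n}}{r}+nrS\Big). \tag{21}$$

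Suppose that $\delta_j\le2\rho S$ and $\delta_{j+n}>\rho S$ for some $\rho>0$. Since $\delta_0\le AS$, the number ρ is bounded by a constant. Taking $r=\min\{1/2,\rho/(2A\Lambda)\}$ in (21) shows that $n\le A\Lambda^2/\rho$, with a new constant $A$. Summing this bound over $\rho=\varepsilon,2\varepsilon,4\varepsilon,\dots$ shows that $\delta_i\le\varepsilon S$ after $A\Lambda^2/\varepsilon$ iterations. □

The update (7) decreases $\mathcal L$, and we do not claim that it decreases $\mathcal J$ at every step. It may be followed by any number of steps of (4), which preserve (9) and (10).

By transposition, Lemma 2 also applies to $\mathbf H$. Alternating clipped updates with fixed floors therefore decrease a relaxed NMF objective that is convex in each factor. The global guarantee of Theorem 1 concerns one factor at a time.

## 5. OPTIMALITY OF THE APPROXIMATION FACTOR

We now show that the factor in Theorem 1 cannot be lowered by any polynomial-time method. Inputs and outputs in this section are rational, and β and τ are fixed.

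**Theorem 2.** *Let $\beta\notin[1,2]$, let τ be as in (3), and let $1\le C'<C(\beta,\tau)$. There is an $\varepsilon>0$ for which it is NP-hard to find $\mathbf u\ge0$ with*

$$\mathcal J(\mathbf u)\le C'\mathcal J^*+\varepsilon S. \tag{22}$$

*This holds even when all entries of $\mathbf y$ equal 1.*

We first recall the Label Cover problem, from which we reduce. We then build a dictionary and show in Lemma 6 that every good fit reveals a nontrivial labeling.

A Label Cover instance consists of a bipartite graph $(V,W,E)$, finite label sets $\Sigma_V$ and $\Sigma_W$, and a map $\pi_e:\Sigma_V\to\Sigma_W$ for each edge. A labeling *satisfies* $e=(v,w)$ if $\pi_e$ sends the label of $v$ to that of $w$. The following statement is a consequence of the PCP theorem [21] and the parallel repetition theorem [22]. The bounded-degree regular form comes from the construction in [18].

**Lemma 5.** *For every $\gamma\in(0,1)$, there are label sets $\Sigma_V,\Sigma_W$ and an integer $D$ with the following property. Among instances without isolated vertices in which every $w\in W$ has degree $D$, it is NP-hard to distinguish those in which some labeling satisfies all edges from those in which every labeling satisfies at most a fraction γ of the edges.*

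**Choice of constants.** By Lemma 1, the factor $C$ is attained at a proper convex combination of τ and θ. The value of $\ell$ there is the same combination of $g(\tau)$ and $g(\theta)$. By continuity, we can choose distinct positive rationals $\xi_1,\xi_2\in I$ and a rational $\lambda\in(0,1)$ such that

$$\xi_0=\lambda\xi_1+(1-\lambda)\xi_2,\qquad g_1=\lambda g(\xi_1)+(1-\lambda)g(\xi_2)$$

satisfy $g(\xi_0)>C'g_1$.

Next choose $\zeta\in(0,1)$ so small that

$$g_2:=(1-\zeta)\min\big\{g(x):(1-\zeta)^2\xi_0\le x\le(1+\zeta)^2\xi_0\big\}>C'g_1. \tag{23}$$

Finally, choose an integer $M$ and a rational $\gamma\in(0,1)$ with

$$M\min\{g(1-\zeta),g(1+\zeta)\}\ge g(\xi_0),\qquad\gamma\le\frac{4\zeta^3\xi_0^2}{(\xi_1-\xi_2)^2}. \tag{24}$$

**The dictionary.** Take an instance from Lemma 5 with this γ. There is one variable $u_{v,\alpha}$ for each $v\in V$ and $\alpha\in\Sigma_V$.

Let $\mathcal X$ be a finite multiset of maps $\chi:\Sigma_W\to\{\xi_1,\xi_2\}$ such that, for a uniformly chosen χ, the values $\chi(j)$ are independent and equal $\xi_1$ with probability λ. Since λ is rational, $\mathcal X$ can be chosen with a size that does not depend on the graph.

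For each of the $n=|W||\mathcal X|$ pairs $(w,\chi)$, we create a block of rows. Its first row computes

$$x_{w,\chi}=\frac1D\sum_{e=(v,w)}\ \sum_{\alpha\in\Sigma_V}\chi(\pi_e(\alpha))\,u_{v,\alpha}. \tag{25}$$

For each of the $D$ edges $(v,w)$ at $w$, the block also contains $M$ copies of the row that computes

$$s_v=\sum_\alpha u_{v,\alpha}.$$

All data entries are 1, so $S=n(1+MD)$. The dictionary is nonnegative, has no zero row or column, and can be built in polynomial time.

For any $\mathbf u\ge0$, let $\mu_v(\alpha)=u_{v,\alpha}/s_v$, taking $\mu_v$ uniform if $s_v=0$. Define

$$\nu_w(j)=\frac1D\sum_{e=(v,w)}\mu_v\big(\pi_e^{-1}(j)\big),\qquad R(\mathbf u)=\frac1{|W|}\sum_w\sum_j\nu_w(j)^2.$$

Each $\nu_w$ is a probability distribution on $\Sigma_W$.

**Lemma 6.** *(a) If some labeling satisfies all edges, then $\mathcal J^*\le ng_1$.*

*(b) For every $\mathbf u\ge0$, some labeling satisfies at least a fraction $R(\mathbf u)$ of the edges.*

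*(c) If $R(\mathbf u)\le\gamma$, then $\mathcal J(\mathbf u)\ge ng_2$.*

**Proof of Lemma 6.** (a) Set $u_{v,\alpha}=1$ when α is the label of $v$, and $u_{v,\alpha}=0$ otherwise. Then every $s_v$ equals 1, and $x_{w,\chi}$ is the value of χ at the label of $w$. This vector is admissible, and its cost is $ng_1$.

(b) Label all vertices independently, using $\mu_v$ for $v$ and $\nu_w$ for $w$. The expected fraction of satisfied edges at $w$ is $\sum_j\nu_w(j)^2$. All vertices of $W$ have the same degree, so the expected overall fraction is $R(\mathbf u)$.

(c) Put $z_{w,\chi}=\sum_j\nu_w(j)\chi(j)$. For a uniformly chosen pair $(w,\chi)$, independence of the values of χ gives

$$\mathbb E\,(z_{w,\chi}-\xi_0)^2=\lambda(1-\lambda)(\xi_1-\xi_2)^2R(\mathbf u)\le\tfrac14(\xi_1-\xi_2)^2\gamma .$$

By Chebyshev's inequality and (24), at least $(1-\zeta)n$ pairs satisfy $|z_{w,\chi}-\xi_0|\le\zeta\xi_0$. Consider the block of such a pair.

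If some neighbor $v$ of $w$ has $|s_v-1|>\zeta$, the corresponding $M$ rows cost at least $g(\xi_0)$ by (24). Otherwise, since all terms in (25) are nonnegative,

$$(1-\zeta)z_{w,\chi}\le x_{w,\chi}\le(1+\zeta)z_{w,\chi},$$

so $x_{w,\chi}$ lies in the interval in (23).

In both cases, the block costs at least the minimum in (23). All other blocks have nonnegative cost, and so $\mathcal J(\mathbf u)\ge ng_2$. □

**Proof of Theorem 2.** Set

$$\varepsilon=\frac{g_2-C'g_1}{2(1+MD)},$$

which depends only on β, τ and $C'$. Suppose that we are given $\mathbf u$ satisfying (22) for the constructed dictionary.

If all edges can be satisfied, Lemma 6(a) gives $\mathcal J(\mathbf u)<ng_2$. Lemma 6(c) then gives $R(\mathbf u)>\gamma$. If every labeling satisfies at most a fraction γ of the edges, Lemma 6(b) gives $R(\mathbf u)\le\gamma$.

The rational number $R(\mathbf u)$ can be computed in polynomial time, and it distinguishes the two cases of Lemma 5. □

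For $\beta>2$, taking $\tau=0$ in Theorems 1 and 2 identifies the threshold for the unrestricted problem. For $\beta<1$, the unrestricted problem has no finite threshold.

**Corollary 1.** *Let $\beta<1$. For $\tau\ge\max\{\iota,2\}$,*

$$g(2)\,\frac{\tau-1}{g(\tau)}\le C(\beta,\tau)\le\frac{\tau-1}{g(\tau)}. \tag{26}$$

*Thus, as $\tau\to\infty$, the threshold has order $\tau^{1-\beta}$ for $0<\beta<1$, order $\tau/\log\tau$ for $\beta=0$, and order τ for $\beta<0$. For every constant $C'\ge1$, there is an $\varepsilon>0$ for which it is NP-hard to find $\mathbf u\ge0$ with $\mathcal J(\mathbf u)\le C'\inf_{\mathbf z\ge0}\mathcal J(\mathbf z)+\varepsilon S$.*

**Proof of Corollary 1.** The function $\ell$ is convex, with $\ell(1)=0$ and $\ell(\tau)=g(\tau)$. Hence

$$\ell(2)\le\frac{g(\tau)}{\tau-1}\le\ell'(\tau)=g'(\theta).$$

The first inequality gives the lower bound in (26).

Since $g'\le1$ on $[1,\infty)$, for $x\ge\theta$ we have

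$$g(x)\le g(\theta)+x-\theta\le\ell(x)/g'(\theta).$$

For $x\le\theta$ we have $g=\ell$. This gives the upper bound. The growth rates follow from (2).

For the last claim, choose τ with $C(\beta,\tau)>C'$ and apply Theorem 2, using $\inf\mathcal J\le\mathcal J^*$. □

## 6. EXAMPLES

This section contains worked calculations. We have not run numerical experiments on data.

### 6.1. Values of the threshold

For $\beta>2$ and $\tau=0$, the tangency condition $g(\theta)-\theta g'(\theta)=g(0)$ gives

$$\theta=\frac{\beta(\beta-2)}{(\beta-1)^2}=1-\varphi(\beta)^2 .$$

The exponent of [3] thus also determines the optimal clipping level.

For $\beta=3$, we have $\theta=3/4$. On $[0,3/4]$,

$$6g(x)=1-3x^2+2x^3,\qquad6\ell(x)=1-\tfrac98x,$$

and therefore

$$6\Big(\tfrac{32}{27}\ell(x)-g(x)\Big)=\Big(x-\tfrac13\Big)^2\Big(\tfrac53-2x\Big).$$

This shows that $C(3,0)=32/27$.

For $\beta<1$, the threshold leaves 1 at $\tau=\iota=1/(1-\varphi(\beta))$. In the IS case this point is 2. If a globally optimal fit never exceeds twice the data, then (7) with $\theta=2$ approaches the optimal value up to the error in (9). For every $\tau>2$, matching the best fit with $\mathbf{Hu}\le\tau\mathbf y$ to arbitrary accuracy is NP-hard.

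Table 1 lists further values. The decimal entries are rounded and are not used in any proof.

| β | Benchmark | θ | $C$ |
|---|---|---|---|
| 0 | $\mathbf{Hu}\le2\mathbf y$ | 2 | 1 |
| 0 | $\mathbf{Hu}\le4\mathbf y$ | 1.52 | 1.06 |
| 0 | $\mathbf{Hu}\le10\mathbf y$ | 1.24 | 1.45 |
| 3 | unrestricted | 3/4 | 32/27 |
| 4 | unrestricted | 8/9 | 1.45 |

**Table 1.** Clipping levels and approximation thresholds.

### 6.2. Comparison with the unclipped update

For $\beta>2$, the update (4) has no finite approximation factor that is valid for all positive initial points. Take

$$\mathbf H=\begin{pmatrix}1&0\\0&1\\h&h\end{pmatrix},\qquad\mathbf y=\begin{pmatrix}1\\1\\h/4\end{pmatrix},$$

where $0<h<1$ is so small that

$$\mathcal J(1,1)=(h/4)^\beta g(8)<g(1/2).$$

Start from $(u_0,1)$, where $0<u_0\le1/2$ and $u_0^{\beta-2}\le(h/2)^\beta$.

Suppose that an iterate has $u_1\le u_0$. Monotonicity of (4) gives

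$$g(u_1)+g(u_2)\le g(u_0)+\mathcal J(1,1).$$

Since $g(u_1)\ge g(u_0)$, it follows that $u_2>1/2$. Consequently,

$$\frac{\partial\mathcal J}{\partial u_1}\ge-u_0^{\beta-2}+(h/2)^\beta\ge0,$$

and the next update does not increase $u_1$.

By induction, $\mathcal J\ge g(1/2)$ at every iteration. In contrast, the global minimum is $O(h^\beta)$ and $S\le3$. From the same initial point, and with ε small enough that it lies above the floor, the clipped update eventually satisfies (9).

## 7. CONCLUSIONS

We determined, for every real β, the polynomial-time approximation threshold of β-divergence fitting with a fixed dictionary and positive data, assuming P ≠ NP and allowing a small additive error. For $\beta\ge1$ the threshold is finite. For $\beta<1$ it is infinite, and it becomes finite when the benchmark may exceed the data by only a bounded factor. In all finite cases it is attained by a clipped multiplicative update with the exponent of Nakano et al.

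The iteration bound for $\beta\le2$ in Theorem 1 is polynomial in $K$ and is probably far from sharp. Improving it for $\beta<1$, and evaluating the clipped update on audio data, are left for future work.

## 8. REFERENCES

[1] D. D. Lee and H. S. Seung, "Algorithms for non-negative matrix factorization," in *Advances in Neural Information Processing Systems*, vol. 13, 2001, pp. 556–562.

[2] C. Févotte, N. Bertin, and J.-L. Durrieu, "Nonnegative matrix factorization with the Itakura-Saito divergence: With application to music analysis," *Neural Computation*, vol. 21, pp. 793–830, 2009.

[3] M. Nakano, H. Kameoka, J. Le Roux, Y. Kitano, N. Ono, and S. Sagayama, "Convergence-guaranteed multiplicative algorithms for nonnegative matrix factorization with β-divergence," in *Proc. IEEE International Workshop on Machine Learning for Signal Processing*, 2010.

[4] C. Févotte and J. Idier, "Algorithms for nonnegative matrix factorization with the β-divergence," *Neural Computation*, vol. 23, pp. 2421–2456, 2011.

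[5] S. A. Vavasis, "On the complexity of nonnegative matrix factorization," *SIAM Journal on Optimization*, vol. 20, pp. 1364–1377, 2009.

[6] Y. Cao, P. P. B. Eggermont, and S. Terebey, "Cross Burg entropy maximization and its application to ringing suppression in image reconstruction," *IEEE Transactions on Image Processing*, vol. 8, pp. 286–292, 1999.

[7] R. Kompass, "A generalized divergence measure for nonnegative matrix factorization," *Neural Computation*, vol. 19, pp. 780–791, 2007.

[8] N. Gillis and F. Glineur, "Nonnegative factorization and the maximum edge biclique problem," arXiv:0810.4225, 2008.

[9] N. Takahashi, J. Katayama, M. Seki, and J. Takeuchi, "A unified global convergence analysis of multiplicative update rules for nonnegative matrix factorization," *Computational Optimization and Applications*, vol. 71, pp. 221–250, 2018.

[10] R. Zhao and V. Y. F. Tan, "A unified convergence analysis of the multiplicative update algorithm for regularized nonnegative matrix factorization," arXiv:1609.00951, 2016.

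[11] L. T. K. Hien, V. Leplat, and N. Gillis, "Block majorization minimization with extrapolation and application to β-NMF," arXiv:2401.06646, 2024.

[12] R. Zhao, "Convergence rate analysis of the multiplicative gradient method for PET-type problems," arXiv:2109.05601, 2021.

[13] J. E. Falk and R. M. Soland, "An algorithm for separable nonconvex programming problems," *Management Science*, vol. 15, pp. 550–569, 1969.

[14] M. Udell and S. Boyd, "Bounding duality gap for separable problems with linear constraints," *Computational Optimization and Applications*, vol. 64, pp. 355–378, 2016.

[15] A. Vandaele, "Strong NP-hardness of rank-2 nonnegative matrix factorization," arXiv:2610.21874, 2026.

[16] S. Arora, L. Babai, J. Stern, and Z. Sweedyk, "The hardness of approximate optima in lattices, codes, and systems of linear equations," *Journal of Computer and System Sciences*, vol. 54, pp. 317–331, 1997.

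[17] Y. Chen, D. Ge, M. Wang, Z. Wang, Y. Ye, and H. Yin, "Strong NP-hardness for sparse optimization with concave penalty functions," in *Proc. International Conference on Machine Learning*, 2017.

[18] U. Feige, "A threshold of ln n for approximating set cover," *Journal of the ACM*, vol. 45, pp. 634–652, 1998.

[19] S. Barman, O. Fawzi, and P. Fermé, "Tight approximation guarantees for concave coverage problems," in *Proc. Symposium on Theoretical Aspects of Computer Science*, 2021.

[20] P. P. B. Eggermont, "Multiplicative iterative algorithms for convex programming," *Linear Algebra and its Applications*, vol. 130, pp. 25–42, 1990.

[21] S. Arora, C. Lund, R. Motwani, M. Sudan, and M. Szegedy, "Proof verification and the hardness of approximation problems," *Journal of the ACM*, vol. 45, pp. 501–555, 1998.

[22] R. Raz, "A parallel repetition theorem," *SIAM Journal on Computing*, vol. 27, pp. 763–803, 1998.
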